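# Reward skewness decides between one and two deep rollouts in optimal planning at large capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can inspect only $C$ states of a decision tree must divide them between breadth and depth. Moreno-Bote and Mastrogiuseppe studied this dilemma numerically over a family of level-by-level policies, and found that two branches per node is usually best. We optimize over all one-shot allocations. The tree is infinitely deep and wide, and rewards are undiscounted, independent and identically distributed, with mean zero, variance $\sigma^2$ and finite third absolute moment. We prove that the optimal value is asymptotic to $\sigma\sqrt{2C/\pi}$, and that an optimal allocation puts all but a bounded number of its samples into at most two unbranched rollouts. For positively skewed rewards and large $C$, it consists of exactly two rollouts of asymptotically equal length. For negatively skewed rewards, all but a bounded number of samples lie in one rollout. In the original binary model the level-by-level policies reach only $O(\log C)$, and a single rollout is exactly optimal at every capacity when the probability of a high reward is $n/(n+1)$. We also reduce allocation in several rounds exactly to the one-shot problem.

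## Introduction

A walker with an hour to study a map can glance down every trail that leaves the village, trace one trail far into the hills, or follow a few trails together with some of their forks. Which use of the hour gives the best walk? This is the *breadth-depth* dilemma. It has been analyzed for choices among independent options [2, 3], and a related problem of allocating variance has been studied algorithmically [4]. In a decision tree it is harder, because courses of action share rewards and the agent must choose the whole shape of its search.

Moreno-Bote and Mastrogiuseppe [1] posed the problem of placing $C$ samples, in one shot, in an infinitely large tree. They restricted the search to policies with a fixed branching factor and one sampling probability per level. Their computations favored two branches per node, except in poor environments at low capacity, where breadth did better. The best unrestricted allocation was left undetermined. They also conjectured that depth remains close to optimal when samples are allocated in successive rounds.

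Mathematically, the question is which rooted tree with $C$ edges maximizes the expected maximum of a tree-indexed random walk. The closest results concern symmetric steps and the conjecture of Benjamini, Häggström and Mossel [5]. Wu, Xu and Zhu [6] proved that the path maximizes the expected range among trees, for steps uniform on $\{-1,1\}$ or $\{-1,0,1\}$. Berger, Ji and Metz [7] obtained stochastic domination in several cases, and Zhu [8] recently proved the expectation conjecture for general graphs. For symmetric steps the expected range is twice the expected maximum, so [6] already settles the problem for rewards $\pm1$.

These results do not cover rich or poor environments, where rewards are asymmetric. The position of the root then matters, and joining two branches into one can lower the value.

In this paper we solve the asymmetric problem at large capacity, for every centered reward law with a finite third absolute moment. We find the optimal value up to an additive $o(1)$. We determine the optimal shape up to a bounded number of samples and an error $o(C)$ in the lengths, whenever the skewness is nonzero. For positive skewness there are no extra samples at all. We then give results valid at every capacity, apply them to the binary rewards of [1], and treat several rounds of sampling.

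## Results

### A model for search with unrestricted allocations

We use the infinite decision tree of [1], in which every node has infinitely many children. Sampling a node reveals its expected reward, an independent copy of a random variable $X$. We assume that $X$ is integrable, has mean zero and is not identically zero. The root and all unsampled nodes have expected reward zero. The agent chooses $C$ nodes, observes their rewards, and then follows the best path from the root.

Join each sampled node to its nearest sampled ancestor, or to the root if it has none. This gives a rooted tree $T$ with $C$ edges, and every such tree can arise. Label each edge with the reward of its lower endpoint, and let $S_u$ be the sum of the labels between the root and $u$. At any node the agent can leave through an unsampled branch. It therefore collects
$$M(T)=\max_{u\in T}S_u,$$
where the root contributes $0$. We identify an allocation with its tree and write
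$$V(T)=\mathbb E M(T),\qquad V^*(C)=\max_{T\text{ with }C\text{ edges}}V(T).$$

The value $V^*(C)$ is the same in an infinitely deep tree with any finite branching factor $b\ge2$. Indeed, unsampled intermediate nodes can be used to embed any $T$ while leaving an unsampled exit at each of its vertices.

A *rollout* is a descending path of $T$ that starts at the root. Let $V(k,l)$ be the value of two rollouts of lengths $k$ and $l$ that share only the root. A single rollout has value $v_C=V(0,C)$. If $W_j$ is a sum of $j$ independent copies of $X$, the classical formula of Kac and Spitzer [9] gives
$$v_C=\sum_{j=1}^C\frac{\mathbb E W_j^+}{j}.\tag{1}$$
When $X$ has finite variance $\sigma^2$, it follows that $v_C\sim\sigma\sqrt{2C/\pi}$.

### Optimal allocations at large capacity

**Theorem 1.** *Suppose that $\mathbb E|X|^3<\infty$, and let $\sigma^2=\mathbb EX^2$ and $\kappa=\mathbb EX^3$. As $C\to\infty$,*
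$$V^*(C)=v_C+\frac{\max(\kappa,0)}{3\pi\sigma^2}+o(1).\tag{2}$$
*There are constants $K$ and $C_0$, depending only on the law of $X$, such that every optimal allocation has the following properties.*

*(a) After at most $K$ samples are discarded, it consists of at most two rollouts that share only the root.*

*(b) If $\kappa>0$ and $C\ge C_0$, it consists of exactly two such rollouts and nothing else. Each has length $C/2+o(C)$.*

*(c) If $\kappa<0$, it contains a rollout of length at least $C-K$. In this case $V^*(C)=v_C+O(C^{-1/2})$.*

The proof has two parts. The first shows that side branches are a poor use of capacity. An extra sample at the end of a long rollout earns about $\sigma/\sqrt{2\pi C}$. Outside a bounded neighborhood of the ends, a side branch earns a fixed fraction less per sample.

The second part locates the root on the remaining path. To leading order its position is irrelevant, and the next term decides.

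**Proposition 2.** *Suppose that $\mathbb E|X|^3<\infty$. As $k\to\infty$, uniformly over $l\ge k$,*
$$V(k,l)=v_{k+l}+\left(\frac{2\kappa}{3\pi\sigma^2}+o(1)\right)\frac{\sqrt{kl}}{k+l}.\tag{3}$$

To see why skewness appears, look at a single rollout from one of its interior nodes. It consists of a walk with steps $X$ and a walk with steps $-X$. Two rollouts are instead two walks with steps $X$. Changing the sign of the steps preserves the mean of a walk's maximum but changes its spread, and spread helps an agent that keeps the better of two outcomes.

### A single rollout at every capacity

**Theorem 3.** *Assume only that $X$ is integrable and centered. For every $C$:*

*(a) $V^*(C)=v_C$ if $X$ is symmetric, or if $X$ is integer-valued and $X\le1$.*

*(b) $V^*(C)\le2v_C$ in all cases.*

The symmetric case is a short extension of [6], proved by the familiar device of merging two legs (see also [7]). The integer-valued case needs an additional comparison, in convex order, between the maxima of a walk and of its negative.

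### Optimal breadth-depth tradeoffs for binary rewards

In [1], $X=1$ with probability $p$ and $X=-p/(1-p)$ otherwise. Then $\sigma^2=p/(1-p)$ and $\kappa/\sigma^2=(1-2p)/(1-p)$. Poor environments are positively skewed and rich ones negatively skewed.

**Corollary 4.** *For these rewards and fixed $0<p<1$, we have $V^*(C)\sim\sqrt{2pC/(\pi(1-p))}$. Moreover:*

*(a) If $p<1/2$ and $C$ is large enough, every optimal allocation is two rollouts of length $C/2+o(C)$. Their advantage over a single rollout tends to $(1-2p)/(3\pi(1-p))$.*

*(b) If $p>1/2$, every optimal allocation has all but a bounded number of samples in one rollout.*

*(c) If $p=n/(n+1)$ for an integer $n\ge1$, a single rollout is optimal for every $C$.*

*(d) For every $p$ and $C$, a single rollout is at least as good as sampling $C$ children of the root.*

The policies optimized in [1] fall far short of this value.

**Proposition 5.** *For binary rewards, fix a branching factor $b\ge2$ and sample each node of level $i$ independently with probability $q_i$, where $\sum_i q_ib^i=C\ge1$. The value is at most $3\log_2C+4$.*

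The policy $b=1$ has value zero in [1], because there the agent must follow its one considered branch to the end. A rollout in the full decision tree can be left at its best node. This difference is why the restricted family misses the optimum.

### A fixed number of rounds does not favor breadth

Now let the agent spend its $C$ samples in $r$ rounds. The size and position of each round may depend on all earlier observations.

**Corollary 6.** *The optimal value with $r$ rounds is*
$$\max_{C_1+\dots+C_r=C}\ \sum_{i=1}^rV^*(C_i).$$
*It is attained by placing, in each round, an optimal one-shot allocation on fresh branches below the best node found so far. If $\mathbb E|X|^3<\infty$ and $r$ is fixed, the value is asymptotic to $\sigma\sqrt{2rC/\pi}$. The maximizing sizes then satisfy $C_i\sim C/r$, and Theorem 1 describes each round of this policy.*

This proves the conjecture of [1] on sequential compound actions, for a fixed number of rounds and large capacity.

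## Discussion

The results support the main intuition of [1], that limited resources favor deep imagination, but they change its form. Branching at every level exhausts capacity at logarithmic depth. An optimal agent with large capacity hardly branches at all. When the skewness is positive it branches exactly once, at the root.

The second rollout adds only a constant to a value of order $\sqrt C$. An agent that knows nothing about the reward law can therefore use one rollout. It obtains at least half of the optimum at every capacity and, under the third-moment assumption, loses only a bounded amount as capacity grows.

The threshold $C_0$ must depend on the law. Let $Y$ take the values $-1,1,3$ with probabilities $\frac23,\frac16,\frac16$, and let $Y'$ be an independent copy. Let $X$ be a copy of $Y$ with probability $\varepsilon$, and zero otherwise, so that $\kappa=4\varepsilon>0$. For fixed $C$, expanding in the number of nonzero rewards gives
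$$V(T)=C\varepsilon\,\mathbb EY^+-\varepsilon^2\left(\tfrac29A+\tfrac16\left[\tbinom C2-A\right]\right)+O(\varepsilon^3).$$
Here $A$ counts ancestor-descendant pairs of samples, $\frac29=\mathbb E\min(Y^-,Y'^+)$ and $\frac16=\mathbb E\min(Y^+,Y'^+)$. For small $\varepsilon$, pure breadth is thus the unique optimum.

We have not estimated $C_0$. For general laws with $\kappa\le0$ we have not identified the bounded remainder, nor the split between the rollouts when $\kappa=0$. Finite horizons, discounting and random transitions lie outside our results. So does sequential search in a fixed binary tree in which steps cannot be skipped, studied by Aldous [10].

## Methods

### 1. Notation and classical results

Let $M_n=\max_{0\le j\le n}W_j$ and $\check M_n=\max_{0\le j\le n}(-W_j)$, with distribution functions $F_n$ and $\check F_n$. Primes denote independent copies. We write $N$ for a standard normal variable and $\Phi$ for its distribution function. In distribution,
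$$M_{n+1}=(M_n+X)^+,\qquad M_n-W_n=\check M_n.$$

Spitzer's identity [9] states that, for $0<s<1$ and $\theta\ge0$,
$$\sum_{n\ge0}s^n\mathbb Ee^{-\theta M_n}=\exp\sum_{j\ge1}\frac{s^j}{j}\mathbb Ee^{-\theta W_j^+}.$$
Differentiate at $\theta=0$ and use $\mathbb EW_j^+=\mathbb EW_j^-$. One derivative gives (1) and
$$\mathbb EM_n=\mathbb E\check M_n=v_n.\tag{4}$$
For finite variance, two derivatives give
$$\mathbb EM_n^2-\mathbb E\check M_n^2=\sum_{j=1}^n\gamma_j,\qquad \gamma_j=\frac{\mathbb E[W_j|W_j|]}{j}.\tag{5}$$

In Sections 3–6 we assume $\mathbb E|X|^3<\infty$ and rescale so that $\sigma=1$. The letter $K$ denotes constants that depend only on the law of $X$ and may change from line to line. We use Donsker's theorem, the Berry–Esseen theorem for independent summands, and Nagaev's bound [11]:
$$\sup_{x\ge0}\left|F_n(x)-\bigl(2\Phi(x/\sqrt n)-1\bigr)\right|\le K/\sqrt n\qquad(n\ge1).\tag{6}$$
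The same bound holds for $\check F_n$.

### 2. Merging rollouts: proof of Theorem 3

**Lemma 7.** *Suppose that*
$$\mathbb E\max(y,M_k)\le\mathbb E\max(y,\check M_k)\quad\text{for all }y\ge0\text{ and }k\ge0.\tag{7}$$
*Then, for every rooted tree $T$ with $n$ edges and every real $z$,*
$$\mathbb E\max(z,M(T))\le\mathbb E\max(z,M_n).\tag{8}$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. If the root has one child, with subtree $T'$, then
$$\mathbb E\max(z,M(T))=\mathbb E\max(z^+-X,M(T'))\le\mathbb E\max(z^+-X,M_{n-1})=\mathbb E\max(z,M_n).$$

Otherwise $T$ is the union of two smaller trees, with $k$ and $l$ edges, that share only the root. Two applications of the induction hypothesis give the bound $\mathbb E\max(z,M_k,M_l')$. Since $M_{k+l}$ is distributed as $\max(M_k,W_k+M_l')$, it suffices to show that, for $y\ge0$,
$$\mathbb E\max(z,M_k,y)\le\mathbb E\max(z,M_k,W_k+y).$$
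For $y\le z$ this holds pointwise. For $y>z$, (7) bounds the left side by
$$\mathbb E\max(\check M_k,y)=\mathbb E\max(M_k-W_k,y)=\mathbb E\max(M_k,W_k+y).\qquad\square$$

Condition (7) is immediate for symmetric $X$. The next lemma completes Theorem 3(a).

**Lemma 8.** *If $X$ is centered, integer-valued and at most $1$, then (7) holds.*

*Proof.* Put $J=1-X$ and $g(z)=\mathbb Ez^J=\sum_jg_jz^j$. Let $\Theta$ be an independent time with $\mathbb P(\Theta=k)=(1-s)s^k$. The walk cannot skip a level upward, so $\mathbb P(M_\Theta\ge m)=\rho^m$, where $\rho\in(0,1)$ satisfies $\rho=sg(\rho)$.

Let $f(z)=\mathbb Ez^{\check M_\Theta}$. The recursion $\check M_{k+1}=(\check M_k-X)^+$ gives
$$f(z)\,(z-sg(z))=(1-s)z-sg_0f(0)(1-z).$$
Setting $z=\rho$ determines $f(0)$. Substituting $s=\rho/g(\rho)$ then yields $f(z)=(1-\rho)L(\rho,z)$, where
$$L(\rho,z)=\frac{g(\rho)-\rho}{(1-\rho)^2}\cdot\frac{z-\rho}{zg(\rho)-\rho g(z)}
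=\frac{\sum_{m\ge0}\rho^m\,\mathbb E(J-m-1)^+}{g_0-\sum_{a,c\ge1}g_{a+c}z^a\rho^c}.$$
For $0\le z\le1$ the denominator is at least its value at $z=1$, which is $(g(\rho)-\rho)/(1-\rho)>0$. Expanding its reciprocal as a geometric series gives
$$L(\rho,z)=\sum_{m,y\ge0}\Lambda(m,y)\rho^mz^y,\qquad\Lambda(m,y)\ge0.$$

Since $L(\rho,1)=1/(1-\rho)$, each row $\Lambda(m,\cdot)$ is a probability distribution. By (4), $\mathbb E\check M_\Theta=\rho/(1-\rho)$. Comparing powers of $\rho$ shows that row $m$ has mean $m$.

The identity $f=(1-\rho)L$ says that
$$\mathbb P(\check M_\Theta=y)=\sum_m\mathbb P(M_\Theta=m)\Lambda(m,y).$$
Comparing powers of $s$ gives the same identity at each fixed time $k$. Thus $\check M_k$ is obtained from $M_k$ by a mean-preserving kernel, and Jensen's inequality gives (7). $\square$

For Theorem 3(b), replace each label $X$ by $X-X'$. The value cannot decrease, because $M(T)$ is a convex function of the labels. The new law is symmetric, so part (a) gives
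$$V(T)\le\mathbb E\max_{j\le C}(W_j-W_j')\le\mathbb EM_C+\mathbb E\check M_C=2v_C.\qquad\square$$

### 3. Estimates for paths and subtrees

A simple path in a rooted tree first goes up and then goes down. The values of $S$ along it, measured from its starting vertex, form a walk with $i$ steps distributed as $-X$ followed by $j$ steps distributed as $X$. Let $Z_{i,j}$ be the maximum of this walk, including its initial zero.

**Lemma 9.** *Let $n=i+j\ge1$ and $x\ge0$. Then*
$$\mathbb P(Z_{i,j}\le x)\le\frac{(\sqrt{2/\pi}+Kn^{-1/4})x+K}{\sqrt n}\le\frac{K(1+x)}{\sqrt n}.\tag{9}$$
*Uniformly over $i\ge n/4$, as $n\to\infty$,*
$$\mathbb E(X-Z_{i,j})^+=\frac{1+o(1)}{\sqrt{2\pi n}}.\tag{10}$$

*Proof.* By (6), both $F_n(x)$ and $\check F_n(x)$ are at most $(\sqrt{2/\pi}\,x+K)/\sqrt n$. Put $D(x)=\mathbb P(Z_{i,j}\le x)-\check F_n(x)$, which vanishes if $j=0$. For $j\ge1$, conditioning on the first $i$ steps gives
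$$D(x)=\mathbb E\left[(F_j-\check F_j)(x+W_i);\ \check M_i\le x\right].$$
Hence (6) implies
$$|D(x)|\le K\check F_i(x)/\sqrt j.\tag{11}$$

We need a second bound for small $j$. Each of the two probabilities defining $D(x)$ differs from $\check F_i(x)$ by
$$\mathbb P(\check M_i\le x,\ x+W_i<Y),$$
where $Y$ is an independent copy of $M_j$ or $\check M_j$. On this event the first $\lfloor i/2\rfloor$ steps of $-W$ have maximum at most $x$. Also $W_i-W_t<Y$ for $\lfloor i/2\rfloor\le t\le i$. These two conditions are independent, and $\mathbb EY=v_j\le\sqrt j$ by Lemma 10's elementary second-moment bound below. Therefore, for $i\ge1$,
$$|D(x)|\le K(1+x)(1+\sqrt j)/i.$$

Suppose that $i\ge n/4$. Use (11) when $j\ge\sqrt n$ and the last bound otherwise. This gives
$$|D(x)|\le K(1+x)n^{-3/4}.\tag{12}$$
Now (9) follows from (11) when $j\ge n/2$, and from (12) when $j<n/2$.

Finally, $\mathbb E(X-Z)^+=\int_0^\infty\mathbb P(X>x)\mathbb P(Z\le x)\,dx$ for independent $Z\ge0$. By (12), the left side of (10) is within $Kn^{-3/4}$ of
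$$\mathbb E(X-\check M_n)^+=v_{n+1}-v_n=\frac{\mathbb EW_{n+1}^+}{n+1}\sim\frac1{\sqrt{2\pi n}}.\qquad\square$$

For a subtree $B$ and a vertex $w\in B$, put $M_w(B)=\max_{u\in B}(S_u-S_w)$. Let $|B|$ be the number of edges of $B$. We do not require $w$ to be its top vertex.

**Lemma 10.** *If all vertices of $B$ lie within distance $h$ of $w$, then*
$$\mathbb EM_w(B)^2\le|B|,\qquad \mathbb EM_w(B)^3\le K|B|\sqrt h.$$

*Proof.* The first bound does not use Lemma 9. It follows by induction from $\max(y,y')^2\le y^2+y'^2$ and $\mathbb E((y\pm X)^+)^2\le y^2+1$.

For the second, add the vertices in order of their distance from $w$. Suppose that $u$ is added at distance $t$, next to its predecessor $u'$. Put $\xi=S_u-S_{u'}$. Let $U_0=0,\dots,U_{t-1}$ be the walk read from $u'$ back to $w$. It is independent of $\xi$.

Before $u$ is added, the maximum is at least $\max_sU_s-U_{t-1}$. The new vertex has value $\xi-U_{t-1}$. So the cube of the maximum increases by at most
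$$3\int_0^\infty(z-U_{t-1})^2\,\mathbf 1\{\max_sU_s\le z<\xi\}\,dz.$$
Let $\tau$ be the first time that $U$ exceeds $z$. Optional stopping and (9) give
$$\mathbb E\left[(z-U_{t-1})^2;\ \tau>t-1\right]\le z^2+\mathbb E\min(\tau,t-1)\le z^2+K(1+z)\sqrt t.$$
Integrating against $\mathbb P(\xi>z)$ bounds the expected increase by $K\sqrt t$. Summing over the vertices completes the proof. $\square$

A *branch* of a subtree $T'\subset T$ is a component of $T\setminus T'$, together with the edge that attaches it to a vertex $w\in T'$. Suppose that $T$ has $C$ edges and that every branch of $T'$ has at most $\varepsilon C$ edges. Lemma 10 gives
$$0\le V(T)-\mathbb E\max_{u\in T'}S_u\le\Bigl(\sum_B\mathbb EM_w(B)^3\Bigr)^{1/3}\le K\varepsilon^{1/6}\sqrt C.\tag{13}$$

### 4. The value of two rollouts: proof of Proposition 2

The third-moment term below is a correction to a diffusion approximation, in the spirit of Siegmund [12]. We compute it by Lindeberg's replacement method.

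*Asymptotics of $\gamma_j$.* Let $\chi(s)=\mathbb Ee^{\mathrm isX}$. The identity $x|x|=\frac4\pi\int_0^\infty(sx-\sin sx)s^{-3}ds$ gives
$$j\gamma_j=-\frac4\pi\int_0^\infty\frac{\operatorname{Im}\chi(s)^j}{s^3}\,ds.$$
Near zero, $\log\chi(s)=-s^2/2-\mathrm i\kappa s^3/6+o(s^3)$. Thus $|\operatorname{Im}\chi(s)^j|\le Kjs^3e^{-js^2/4}$ on some interval $[0,s_0]$, and the integral beyond $s_0$ is $O(1)$. Substituting $s=u/\sqrt j$ and using dominated convergence, we get
$$\gamma_j=\frac{2\kappa/3+o(1)}{\sqrt{2\pi j}}.\tag{14}$$

*Reduction to a smooth function.* Let $k\le l$, $n=k+l$ and $\Delta(k,l)=V(k,l)-v_n$. Viewing a single rollout from its $k$th vertex gives $v_n=\mathbb E\max(\check M_k,M_l')$. Therefore
$$\Delta(k,l)=\int_0^\infty(\check F_k(x)-F_k(x))F_l(x)\,dx.\tag{15}$$
In particular, (9) and Lemma 10 give
$$|\Delta(k,l)|\le Kk/\sqrt l.\tag{16}$$

By Donsker's theorem and the second-moment bound, $M_k/\sqrt k$ and $\check M_k/\sqrt k$ both converge to $|N|$ in the Wasserstein distance of order one. Hence $\int|F_k-\check F_k|=o(\sqrt k)$.

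Define $H_t(y)=\mathbb E|y+\sqrt tN|$, so that $H_t'(y)=2\Phi(y/\sqrt t)-1$. By (6), replacing $F_l$ with $H_l'$ in (15) gives
$$\Delta(k,l)=\mathbb EH_l(M_k)-\mathbb EH_l(\check M_k)+o(\sqrt{k/l}).\tag{17}$$
All errors in this section are uniform over $l\ge k$ as $k\to\infty$.

*Replacement of the steps.* The function $H_t$ is even, and $H_t''=2\varphi_t$, where $\varphi_t$ is the centered normal density of variance $t$. Also $|H_t'''|\le K/t$, $|H_t''''|\le Kt^{-3/2}$ and $H_{t+1}(y)=\mathbb EH_t(y+N)$.

Put $a_i=\mathbb EH_{n-i}(M_i)$. For $0\le i<k$ write $t=n-i-1$, so that $l\le t\le2l$. Evenness gives
$$H_t((y+X)^+)=H_t(y+X)-\left[H_t((y+X)^-)-H_t(0)\right].$$
We expand the two terms separately. Taylor's formula gives, uniformly in $y$,
$$\mathbb EH_t(y+X)-H_{t+1}(y)=\frac\kappa6H_t'''(y)+o(1/l),$$
because the remainder is at most $K\,\mathbb E\min(|X|^3/t,X^4/t^{3/2})+Kt^{-3/2}$. For $z\ge0$ it also gives
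$$H_t(z)-H_t(0)=\varphi_t(0)z^2+O(z^3/l).$$

Since $M_i\to\infty$ in probability, $\mathbb E((M_i+X)^-)^3\to0$ by dominated convergence. Summing over $i$, we obtain
$$a_k-a_0=\sum_{i<k}\left[\frac\kappa6\mathbb EH_t'''(M_i)-\varphi_t(0)\beta_i\right]+o(k/l),$$
where
$$\beta_i=\mathbb E((M_i+X)^-)^2=1+\mathbb EM_i^2-\mathbb EM_{i+1}^2.$$

The same formula holds for $-X$, with the same $a_0$ and with $-\kappa$ in place of $\kappa$. By (5), $\check\beta_i-\beta_i=\gamma_{i+1}$. Subtracting the two formulas and using (17) gives
$$\Delta(k,l)=\sum_{i<k}\left[\frac\kappa6\bigl(\mathbb EH_t'''(M_i)+\mathbb EH_t'''(\check M_i)\bigr)+\varphi_t(0)\gamma_{i+1}\right]+o(\sqrt{k/l}).$$

*Evaluation of the sum.* Replace $M_i$ and $\check M_i$ by $\sqrt i\,|N|$. Wasserstein convergence and the bound on $H_t''''$ show that the total error is $o((k/l)^{3/2})$. A Gaussian integral gives
$$\mathbb EH_t'''(\sqrt i\,|N|)=-\frac2\pi\,\frac{\sqrt{i/t}}{t+i}.$$
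Together with (14), this yields
$$\begin{aligned}\Delta(k,l)&=\frac\kappa{3\pi}\sum_{i<k}\left[\frac1{\sqrt{(i+1)t}}-\frac{2\sqrt{i/t}}{n-1}\right]+o(\sqrt{k/l})\\&=\frac\kappa{3\pi n}\int_0^k\frac{n-2u}{\sqrt{u(n-u)}}\,du+o(\sqrt{k/l}).\end{aligned}$$
The integral equals $2\sqrt{kl}$, and $\sqrt{k/l}\le2\sqrt{kl}/n$. This proves (3). $\square$

### 5. Nearly optimal allocations are almost paths

**Lemma 11.** *Let $T_C$ be trees with $C$ edges such that $V(T_C)\ge(1-o(1))\sqrt{2C/\pi}$. Then the diameter of $T_C$ is $(1-o(1))C$.*

*Proof.* Fix $0<\varepsilon<1/2$. For a given choice of root, let $T^\varepsilon$ consist of the root and all vertices with at least $\varepsilon C$ descendants, counting the vertex itself. This subtree has at most $1/\varepsilon$ leaves other than the root. Each of its branches has fewer than $\varepsilon C$ edges.

Let $V^\circ$ denote the value for uniform steps $\pm1$. We first show that
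$$V(T_C)-V^\circ(T_C)=o(\sqrt C).\tag{18}$$
With the original root, $T_C^\varepsilon$ consists of at most $2/\varepsilon$ unbranched descending segments. Every subsequence has a further subsequence along which their arrangement is constant and their lengths, divided by $C$, converge.

By Donsker's theorem, the maxima and total increments of these segments, divided by $\sqrt C$, have the same joint limit under both step laws. The maximum over $T_C^\varepsilon$ is a continuous function of these quantities, and Lemma 10 gives uniform integrability. Hence $V(T_C^\varepsilon)-V^\circ(T_C^\varepsilon)=o(\sqrt C)$. Applying (13) to both laws and letting $\varepsilon\to0$ proves (18).

The value $V^\circ$ does not depend on the root. So we now root $T_C$ at a centroid, a vertex whose removal leaves components of at most $(C+1)/2$ vertices. Suppose that the resulting $T_C^\varepsilon$ has a vertex of degree at least three. At that vertex, $T_C$ splits into three edge-disjoint subtrees, each with at least $\varepsilon C$ edges. By (8), $V^\circ(T_C)$ is at most the value of three rollouts of those sizes. Along any infinite sequence of such $C$, it follows that
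$$\limsup\frac{V^\circ(T_C)}{\sqrt C}\le\max_{\substack{\alpha_1+\alpha_2+\alpha_3=1\\ \alpha_i\ge\varepsilon}}\mathbb E\max_{i\le3}\sqrt{\alpha_i}\,|N_i|,\tag{19}$$
where the $N_i$ are independent standard normal variables.

We claim that the right side is strictly less than $\sqrt{2/\pi}$. The scaling limit of (8) gives, for $z\ge0$,
$$\mathbb E\max\left(z,\sqrt{\alpha_2}|N_2|,\sqrt{\alpha_3}|N_3|\right)\le\mathbb E\max\left(z,\sqrt{\alpha_2+\alpha_3}\,|N|\right).$$
As $z\downarrow0$, the derivative of the left side is of order $z^2$ and that of the right side is of order $z$. The inequality is therefore strict on some interval. Integrate it against the positive density of $\sqrt{\alpha_1}|N_1|$, and then merge the remaining two terms using the same inequality at $z=0$. Compactness proves the claim.

Thus (19) contradicts (18) and our hypothesis, and $T_C^\varepsilon$ is a path for all large $C$. Now (13) gives
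$$\sqrt{2/\pi}\le\liminf\sqrt{\frac{2\operatorname{diam}(T_C)}{\pi C}}+K\varepsilon^{1/6}.$$
Letting $\varepsilon\to0$ completes the proof. $\square$

### 6. Removing side branches: proof of Theorem 1

Let $T$ be an optimal tree with $C$ edges, and let $P$ be a longest simple path in $T$. The top vertex of $P$ divides it into legs of lengths $k\le l$. Put
$$m=C-k-l,\qquad\lambda=1/\sqrt{2\pi C}.$$
Since $V(T)\ge v_C$, Lemma 11 gives $m=o(C)$, uniformly over optimal trees. The value of $S$ at the top of $P$ has mean zero, so $\mathbb E\max_PS=V(k,l)$.

The $m$ samples outside $P$ could instead be used to extend the longer leg. Optimality and (10) give
$$V(T)\ge V(k,l+m)=V(k,l)+\sum_{s<m}\mathbb E(X-Z_{l+s,k})^+=V(k,l)+(1+o(1))m\lambda.\tag{20}$$

We compare this with what the samples earn in the branches of $P$. Let $B$ be a branch attached at $w$, and let $h$ be the greatest distance from $w$ in $B$. Let $j$ be the distance from $w$ to the nearer end of $P$. Since $P$ is longest, $1\le h\le j$.

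Write $M=M_w(B)$. Let $Y$ and $Z$ be the maxima of $S-S_w$ along $P$ toward the nearer and farther ends, respectively. These three variables are independent. The gain from adding $B$ alone to $P$ is
$$G(B)=\mathbb E(M-\max(Y,Z))^+=\int_0^\infty\mathbb P(M>x)\,\mathbb P(Y\le x)\,\mathbb P(Z\le x)\,dx.$$
The gain from adding several branches is at most the sum of their separate gains. For large $C$, (9) gives $\mathbb P(Z\le x)\le K(1+x)\lambda$.

**Lemma 12.** *There are $\eta>0$ and $j_0$, depending only on the law of $X$, such that for large $C$ every branch with $j\ge j_0$ satisfies*
$$G(B)\le(1-\eta)|B|\lambda.$$

*Proof.* Applying (9) to $Y$ as well, and then Lemma 10, gives
$$G(B)\le K\lambda j^{-1/2}(\mathbb EM+\mathbb EM^3)\le K|B|\lambda\sqrt{h/j}.$$
So there is $\theta>0$ such that $G(B)\le|B|\lambda/2$ whenever $h\le\theta j$.

Suppose that $h>\theta j$. Then $j<m/\theta=o(C)$, so the path defining $Z$ has length $(1-o(1))C$. Also $|B|>\theta j_0$. The first bound in (9), with $\mathbb EM^2\le|B|$, gives
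$$I:=\int_0^\infty\mathbb P(M>x)\mathbb P(Z\le x)\,dx\le\left(1+o(1)+\frac K{\sqrt{\theta j_0}}\right)|B|\lambda.$$
For $R\ge1$, let $I_R$ be the part of this integral over $x>R\sqrt j$. By Lemma 10 and $h\le j$,
$$I_R\le\frac{K\lambda\,\mathbb EM^3}{R\sqrt j}\le\frac{K|B|\lambda}R.$$
Fix $R$ so that $I_R\le|B|\lambda/2$, and put $\eta_0=\mathbb P(N>R)/2$.

The variable $Y$ is at least a sum of $j$ independent steps, each distributed as $X$ or $-X$. By the Berry–Esseen theorem, $\mathbb P(Y>R\sqrt j)\ge\eta_0$ once $j_0$ is large enough. Therefore
$$G(B)\le(1-\eta_0)(I-I_R)+I_R=(1-\eta_0)I+\eta_0I_R.$$
Taking $j_0$ and then $C$ large makes this at most $(1-\eta_0/4)|B|\lambda$. $\square$

*Proof of (a).* Assume that $m\ge1$. It remains to bound the gain from branches with $j<j_0$.

Fix one end of $P$, and let $w_*$ be the vertex of $P$ at distance $j_0$ from it. Let $B_*$ consist of the segment from that end to $w_*$, together with all branches attached less than $j_0$ from that end. This subtree has at most $m+j_0$ edges and lies within distance $2j_0$ of $w_*$. By Lemma 10, $M_*=M_{w_*}(B_*)$ satisfies $\mathbb EM_*^3\le Km$.

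The maximum $Z_*$ of $S-S_{w_*}$ along the rest of $P$ is independent of $M_*$. The joint gain of these branches is thus at most
$$\mathbb E(M_*-Z_*)^+\le K\lambda\,\mathbb E(M_*+M_*^2)\le K\lambda m^{2/3}.$$
Adding the bounds for the two ends and using Lemma 12, we obtain
$$V(T)\le V(k,l)+(1-\eta)m\lambda+Km^{2/3}\lambda.$$
Comparison with (20) gives $\eta m/2\le Km^{2/3}$ for large $C$. Hence $m$ is bounded. Discarding all samples except those below the top of $P$ on its two legs proves (a). Small capacities are covered by enlarging $K$.

*The optimal value, and proof of (c).* Since $m$ is bounded and $v_C-v_{k+l}=O(C^{-1/2})$, we have
$$V^*(C)=v_C+\Delta(k,l)+O(C^{-1/2}).\tag{21}$$
Proposition 2, together with (16) for bounded $k$, shows that
$$\Delta(k,l)=\frac{2\kappa}{3\pi}\frac{\sqrt{kl}}{k+l}+o(1)$$
uniformly as $k+l\to\infty$. The ratio $\sqrt{kl}/(k+l)$ lies in $[0,\frac12]$. Its extremes are attained, or approached, by a single rollout and by two balanced rollouts. This proves (2).

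If $\kappa<0$, Proposition 2 gives $\Delta(k,l)\le-c\sqrt{k/C}$ for some $c>0$ and all sufficiently large $k$. But $V^*(C)\ge v_C$, so (21) forces $k$ to be bounded. The path from the root to the end of the longer leg is then a rollout of length at least $C-K$. By (16) and (21), $V^*(C)=v_C+O(C^{-1/2})$.

*Proof of (b).* If $\kappa>0$, then (2) and (21) force $\sqrt{kl}/(k+l)\to\frac12$. So $k$ and $l$ are both $C/2+o(C)$. We must show that $m=0$.

Consider a branch $B$ with $j<j_0$. Its attachment vertex $w$ is far below the top of $P$. Hence $B$ descends from $w$, and $w$ also has a child on $P$.

Add the vertices of $B$ to $P$ one at a time, parents first. For each new vertex, consider the path from its parent to the farther end of $P$. This path has $(1+o(1))C$ edges, and at least a quarter of them go upward. By (10), the new vertex adds at most $(1+o(1))\lambda$.

The first vertex of $B$ also competes with the child of $w$ on $P$. With $\psi(x)=\mathbb P(X>x)$, its gain is at most
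$$\int_0^\infty\psi(x)(1-\psi(x))\,\mathbb P(Z\le x)\,dx.$$
Here $\int\psi(x)\mathbb P(Z\le x)\,dx=(1+o(1))\lambda$ and $\mathbb P(Z\le x)\le K(1+x)\lambda$. By dominated convergence, we can choose $\varepsilon>0$ so that
$$K\int_0^\infty(1+x)\min(\psi(x),\varepsilon)\,dx\le\tfrac12.$$
The set where $\psi>\varepsilon$ then carries at least $(\frac12-o(1))\lambda$ of $\int\psi(x)\mathbb P(Z\le x)\,dx$. Consequently $\int\psi(x)^2\mathbb P(Z\le x)\,dx\ge\varepsilon\lambda/3$ for large $C$, and
$$G(B)\le(1+o(1))|B|\lambda-\varepsilon\lambda/3.$$

Since $|B|\le m$ is bounded, this is at most $(1-\eta')|B|\lambda$ for a constant $\eta'>0$. Together with Lemma 12, it gives
$$V(T)\le V(k,l)+(1-\min(\eta,\eta'))m\lambda.$$
For large $C$ this contradicts (20) unless $m=0$. Thus $T=P$, its top vertex is the root, and $T$ consists of two rollouts. Undoing the normalization $\sigma=1$ completes the proof of Theorem 1. $\square$

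### 7. Binary rewards and several rounds

*Proof of Corollary 4.* The asymptotic value and parts (a) and (b) follow from Theorem 1. For $p=n/(n+1)$ the rewards are $1$ and $-n$, so (c) follows from Theorem 3(a).

For (d), pure breadth has value $1-(1-p)^C$. Keep in $\mathbb EW_j^+=\mathbb EW_j^-$ only the event that all $j$ rewards are negative. Then (1) gives
$$v_C\ge\sum_{j=1}^Cp(1-p)^{j-1}=1-(1-p)^C.\qquad\square$$

*Proof of Proposition 5.* Let $Q$ be the largest number of sampled nodes on a path from the root. The reward collected is at most $Q$. Summing over the possible last sampled nodes of such a path gives
$$\mathbb E2^Q\le1+\sum_ib^i\,2q_i\prod_{j<i}(1+q_j)\le1+2C\exp\Bigl(\sum_jq_j\Bigr).$$
The capacity constraint gives $q_j\le\min(1,C2^{-j})$, so $\sum_jq_j\le\log_2C+2$. Thus $\mathbb E2^Q\le16C^3$, and Jensen's inequality completes the proof. $\square$

*Proof of Corollary 6.* In each round, the best path reward increases by at most the largest sum of newly revealed rewards along a path. Given the past, this quantity has expectation at most $V^*(C_i)$, where $C_i$ is the size of the round. The sizes sum to at most $C$ in every realization, and $V^*$ is nondecreasing. This proves the upper bound.

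Placing an optimal tree on fresh branches below the current best node increases the expected maximum by exactly $V^*(C_i)$, so the bound is attained. The remaining statements follow from $V^*(n)\sim\sigma\sqrt{2n/\pi}$ and strict concavity of the square root. $\square$

## References

1. R. Moreno-Bote and C. Mastrogiuseppe. Deep imagination is a close to optimal policy for planning in large decision trees under limited resources. arXiv:2104.06339, 2021.
2. R. Moreno-Bote, J. Ramírez-Ruiz, J. Drugowitsch and B. Y. Hayden. Heuristics and optimal solutions to the breadth–depth dilemma. *Proc. Natl. Acad. Sci. USA* 117, 2020.
3. J. Ramírez-Ruiz and R. Moreno-Bote. Optimal allocation of finite sampling capacity in accumulator models of multi-alternative decision making. arXiv:2102.01597, 2021.
4. R. Paes Leme, C. Stein, Y. Teng and P. Worah. Allocating variance to maximize expectation. arXiv:2502.18463, 2025.
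5. I. Benjamini, O. Häggström and E. Mossel. On random graph homomorphisms into $\mathbb Z$. *J. Combin. Theory Ser. B* 78:86–114, 2000.
6. Y. Wu, Z. Xu and Y. Zhu. Average range of Lipschitz functions on trees. *Moscow J. Combin. Number Theory* 6:96–116, 2016.
7. A. Berger, C. Ji and E. Metz. On the distribution of range for tree-indexed random walks. arXiv:1808.04261, 2018.
8. Y. Zhu. Paths maximize the expected range of graph-indexed random walks. arXiv:2609.19728, 2026.
9. F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82:323–339, 1956.
10. D. Aldous. Greedy search on the binary tree with random edge-weights. *Combin. Probab. Comput.* 1:281–293, 1992.
11. S. V. Nagaev. On the convergence speed of distribution of maximum sums of independent random variables. *Teor. Veroyatnost. i Primenen.* 15(2):320–325, 1970.
12. D. Siegmund. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* 11:701–719, 1979.
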